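# On the mean squared error of shrunken local linear estimators

Claude

*Autonomous unpublished manuscript*

A local linear estimator with a compactly supported kernel can be stabilized by adding to its weights a small multiple of those from a kernel with polynomial tails. Cheng, Hall and Titterington (1997) stated that, away from the boundary, the resulting estimator has the classical mean squared error expansion without conditioning on the design. We give a short, elementary derivation of the mean squared error under their conditions. Bias and variance are treated together, and no exceptional set of designs is needed. The derivation exposes an additional bias term, which makes the published statement false for one example involving Student's $t$ kernel with three degrees of freedom. We give a necessary and sufficient condition for the published formula to hold away from the boundary. Under their conditions it holds if the second kernel has a finite third absolute moment, or the design density is Lipschitz, or the shrinkage parameter is at most of the order of the bandwidth.

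*Keywords:* Bias, heavy-tailed kernel, local linear regression, mean squared error, negative moments, random design, shrinkage

## 1. Introduction

The bias and variance of a local linear smoother are easily described if one conditions on the design points; see for example Ruppert and Wand (1994). Averaging over the design is harder. The estimator is a ratio, and with a compactly supported kernel its denominator can be so small that the variance is infinite (Seifert and Gasser, 1996). Unconditional results are therefore usually given for modified estimators. Fan (1993) added $n^{-2}$ to the denominator, and ridge parameters were studied further by Hall and Marron (1997) and Deng *et al.* (2001). Linke *et al.* (2022) weighted the data by design spacings, and set the estimator to zero when the largest spacing is too big.

Cheng, Hall and Titterington (1997), referred to below as CHT, proposed shrinking towards a second local linear estimator, whose kernel has infinite support. The outline proof of their main theorem divides designs into regular and exceptional ones. It uses Rosenthal's inequality to show that exceptional designs are rarer than any power of $n$, and controls their contribution through spacings of order statistics. This is done for the variance with homoscedastic errors, and the corresponding argument for the bias is left to the reader. We know of no other proof.

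In this paper we replace that scheme by a single inequality. If a positive denominator $\Delta$ satisfies $\Delta\ge d-|\xi|$, where $d>0$ is non-random, then

$$d/\Delta\le 1+|\xi|/\Delta .$$

When $\xi$ is polynomially small, this turns any polynomial bound on the moments of $1/\Delta$ into a better one, and after finitely many repetitions into a constant. The rest of the proof is algebra with sample averages.

Next we define the estimator. Let $Y_i=g(X_i)+e_i$ for $1\le i\le n$, where the $X_i$ are independent with common density $f$. Given the design $\mathcal X=\{X_1,\ldots,X_n\}$, the errors are uncorrelated, with mean zero and variances $\sigma(X_i)^2$. For a kernel $M$ and bandwidth $h$, put

$$s_k^{(M)}=\sum_{i=1}^n (x-X_i)^kM\{(x-X_i)/h\},\qquad w_i^{(M)}=\{s_2^{(M)}-(x-X_i)s_1^{(M)}\}M\{(x-X_i)/h\}.$$

With kernels $K$ and $L$ and a shrinkage parameter $\eta>0$, the estimator of $g(x)$ is

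$$\hat g=\sum_{i=1}^n (w_i^{(K)}+\eta w_i^{(L)})Y_i\Big/\sum_{i=1}^n (w_i^{(K)}+\eta w_i^{(L)}). \tag{1}$$

Theorem 2.1 of CHT asserts that, under the conditions given in our Section 2 and uniformly away from the boundary,

$$E(\hat g-g)^2=(nh)^{-1}\kappa_1\sigma^2f^{-1}+h^4\kappa_2(g'')^2+o\{(nh)^{-1}+h^4\}, \tag{2}$$

where $\kappa_1=\int K^2/(\int K)^2$ and $\kappa_2=\frac14(\int u^2K/\int K)^2$.

That assertion cannot be proved exactly as printed, since it has a counterexample. The bias involves a third moment of $L$, which the conditions do not control. We shall prove, with no additional assumptions, an expansion that retains the term in question. It yields (2) away from the boundary in every case where (2) is true.

Several ingredients are borrowed. Calculating with orders of magnitude of moments follows Fan (1993). The use of Lagrange's identity and the tails of $L$ to get a crude bound on the denominator is due to CHT. Our bound for sample averages is the usual first step in proving Bernstein's inequality. Self-improving estimates are familiar in other fields, such as random matrix theory (e.g. Erdős *et al.*, 2013).

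Section 2 states the results. Section 3 determines when the additional term matters, and gives the counterexample. The proof of the main theorem is in the Appendix.

## 2. Methodology

Let $K$ and $L$ be bounded and non-negative, with $\int uK(u)\,du=\int uL(u)\,du=0$. Suppose that $K$ vanishes outside $[-A,A]$, that $\int K>0$, and that

$$c(1+|u|)^{-\alpha_2}\le L(u)\le C(1+|u|)^{-\alpha_1}$$

for some $3<\alpha_1\le\alpha_2<\infty$. These are conditions $(C_1)$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $x$.

Suppose also that $h\to0$ and $\eta\to0$, with $(nh)^{-1}=O(n^{-\delta})$ and $\eta^{-1}=O(n^\gamma)$ for some $\delta,\gamma>0$. Let $f$ vanish outside $\mathcal I=[0,1]$. On $\mathcal I$, let $f$ be continuous and positive, $g$ twice continuously differentiable, and $\sigma$ continuous. These are conditions $(C_2)$.

CHT assume in addition that $L$ has monotone tails and that $h=O(n^{-\delta})$. We need neither. They state (2) on an open subset of $\mathcal I$, and point out that the variance changes within $O(h)$ of the ends, so that subset is to be understood as bounded away from 0 and 1. We work on $\mathcal I_h=[Ah,1-Ah]$, which eventually contains every such set.

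Put $\mu_k=\int u^kK(u)\,du$ and $\tau^2=(nh)^{-1}+h^4$. On $\mathcal U=\{u:x-hu\in\mathcal I\}$ define the scaled Taylor remainder

$$r(u)=h^{-2}\{g(x-hu)-g(x)+hu\,g'(x)\},$$

which satisfies $|r(u)|\le Cu^2$. Let

$$m_1=\int_{\mathcal U}uL(u)f(x-hu)\,du,\qquad m_3=\int_{\mathcal U}uL(u)r(u)f(x-hu)\,du,$$

$$a=\frac{h^2\mu_2\,g''(x)}{2\mu_0},\qquad b=\frac{\eta h^2m_1m_3}{\mu_0\mu_2f(x)^2}.$$

Here $a$ is the classical bias, with $a^2=h^4\kappa_2(g'')^2$, and $b$ is the additional term.

**Theorem 2.1.** Under conditions $(C_1)$ and $(C_2)$,

$$E(\hat g-g)^2=(nh)^{-1}\kappa_1\sigma^2f^{-1}+(a-b)^2+o(\tau^2+b^2) \tag{3}$$

uniformly in $x\in\mathcal I_h$.

**Corollary 2.2.** Assume $(C_1)$ and $(C_2)$, and let $\mathcal J\subset\mathcal I$ be bounded away from 0 and 1. Then (2) holds uniformly on $\mathcal J$ if and only if $b(b-2a)=o(\tau^2)$ uniformly on $\mathcal J$. Each of the following is sufficient:

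(i) $\int|u|^3L(u)\,du<\infty$;

(ii) $\eta=O(h)$;

(iii) $f$ is Hölder continuous on $\mathcal I$ with an exponent $\beta\in(0,1]$ such that $\beta\ge4-\alpha_1$.

Case (i) applies whenever $\alpha_1>4$. It includes Student's $t$ density with five degrees of freedom, which CHT used in their simulations. If $f$ is Lipschitz on $\mathcal I$, then case (iii) covers every kernel permitted by $(C_1)$.

The same proof gives a bound that is valid up to the boundary. Under $(C_1)$ and $(C_2)$,

$$E(\hat g-g)^2=O(\tau^2+\eta^2h^2)\quad\text{uniformly in }x\in\mathcal I. \tag{4}$$

Thus the uniform rate $O(\tau^2)$, stated by CHT for $\eta=O(h^2)$, holds for $\eta=O(h)$.

## 3. Properties of the additional term

We first deduce Corollary 2.2 from Theorem 2.1. Put $q=b(b-2a)=(a-b)^2-a^2$. Since $b^2\le2|q|+4a^2$ and $a=O(\tau)$, formula (3) shows that the remainder in (2) equals $q+o(\tau^2+|q|)$. This is $o(\tau^2)$ if and only if $q=o(\tau^2)$.

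For the sufficient conditions it is enough to show that $b=o(h^2)$. We have $m_1=O(1)$ and

$$|b|\le C\eta h^2|m_1|\lambda,\qquad\text{where}\quad\lambda=\int_{|u|\le1/h}|u|^3L(u)\,du .$$

In case (i), $\lambda$ is bounded and $\eta\to0$. In case (ii), use the fact that $h\lambda\to0$, which follows from $\int u^2L<\infty$ by dominated convergence. In case (iii), $|f(x-hu)-f(x)|\le C|hu|^\beta$ for all real $u$ and all $x\in\mathcal J$, because $\mathcal J$ is bounded away from the ends of $\mathcal I$. As $\int uL=0$, this gives $m_1=O(h^\beta)$. Also $|u|^3L(u)\le C(1+|u|)^{\beta-1}$, so $\lambda=O(h^{-\beta})$ and $b=O(\eta h^2)$. This proves the corollary.

Next we show that (2) can fail. Let $K$ be any kernel allowed by $(C_1)$. Let $L$ be Student's $t$ density with three degrees of freedom, a choice that CHT expressly admit, for which $\alpha_1=\alpha_2=4$. Take

$$h=n^{-1/5},\qquad\eta=(\log n)^{-1/4},\qquad g(y)=(y-\tfrac12)^2,\qquad\sigma\equiv1,$$

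and define

$$f(\tfrac12+t)=1+\operatorname{sgn}(t)\,\omega(|t|)\quad\text{for }|t|\le\tfrac12,\qquad\omega(t)=\tfrac12\{\log(1/t)\}^{-1/4},\quad\omega(0)=0 .$$

The function $\omega$ is continuous, increasing and less than 1 on $[0,\frac12]$, so $f$ is a continuous, positive density on $\mathcal I$. All the assumptions of CHT hold, including the two that we dropped.

At $x=\frac12$ we have $r(u)=u^2$, and by the symmetry of $L$,

$$m_k=-2\int_0^{1/(2h)}u^kL(u)\,\omega(hu)\,du\qquad(k=1,3).$$

On the part of this range where $u\ge1$ we have $\omega(hu)\ge\omega(h)$ and $L(u)\ge cu^{-4}$. Hence, for large $n$,

$$m_1m_3\ge c\,\omega(h)^2\log(1/h),\qquad\text{and so}\qquad b\ge c\,h^2(\log n)^{1/4}.$$

Both $a$ and $\tau$ are $O(h^2)$, so Theorem 2.1 gives

$$E\{\hat g(\tfrac12)-g(\tfrac12)\}^2\sim b^2\ge c\,n^{-4/5}(\log n)^{1/2}.$$

Formula (2) would make this quantity $O(n^{-4/5})$.

## Appendix: Proof of Theorem 2.1

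Take $n$ large, and let $f$, $g''$ and $\sigma$ without arguments denote values at $x$. For non-random $t=t_n(x)>0$, write $Z=O_*(t)$ if $\limsup_n\sup_xE|Z/t|^p$ is finite for every $p\ge1$, and $Z=o_*(t)$ if it is zero for every $p\ge1$. By the inequalities of Minkowski and Hölder, these symbols obey the usual rules for sums and products.

Put $u_i=(x-X_i)/h$ and $v(u)=\sigma(x-hu)^2$. For a function $\phi$ on $\mathcal U$, write

$$\langle\phi\rangle=(nh)^{-1}\sum_{i=1}^n\phi(u_i).$$

Note that $|hu|\le1$ on $\mathcal U$, and that $(1+u^2)K\le CL$.

*Averages.* Let $\phi$ be non-random, possibly depending on $n$ and $x$, with $|\phi|\le C(1+u^2)L$ on $\mathcal U$. This envelope is bounded and integrable. Hence the centred variables $Z_i=(nh)^{-1/2}\{\phi(u_i)-E\phi(u_i)\}$ satisfy $|Z_i|\le1$ and $EZ_i^2\le C/n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $E\exp(\pm\sum Z_i)\le(1+C/n)^n\le e^C$. Therefore $\sum Z_i=O_*(1)$, and so

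$$\langle\phi\rangle=\int_{\mathcal U}\phi(u)f(x-hu)\,du+O_*\{(nh)^{-1/2}\}=O_*(1). \tag{A.1}$$

For $x\in\mathcal I_h$ the support of $K$ lies in $\mathcal U$. Uniform continuity of $f$, $\sigma$ and $g''$ then gives, for $k=0,1,2$,

$$\langle u^kK\rangle=\mu_kf+o_*(1),\qquad\langle K^2v\rangle=\sigma^2f\!\int\! K^2+o_*(1),\qquad\langle Kr\rangle=\tfrac12\mu_2fg''+o_*(1). \tag{A.2}$$

*The conditional error.* The weights in (1) equal $nh^3W(u_i)$, where

$$W(u)=\{\langle u^2K\rangle-u\langle uK\rangle\}K(u)+\eta\{\langle u^2L\rangle-u\langle uL\rangle\}L(u).$$

Thus $\langle uW\rangle=0$ and $\Delta:=\langle W\rangle=D_K+\eta D_L$, where by Lagrange's identity

$$D_M=\langle M\rangle\langle u^2M\rangle-\langle uM\rangle^2=(nh)^{-2}\sum_{i<j}(u_i-u_j)^2M(u_i)M(u_j)\ge0. \tag{A.3}$$

Substituting $Y_i=g(x)-hu_ig'(x)+h^2r(u_i)+e_i$ into (1), we obtain

$$E\{(\hat g-g)^2\mid\mathcal X\}=(nh)^{-1}\frac{\langle W^2v\rangle}{\Delta^2}+\left(\frac{h^2\langle Wr\rangle}{\Delta}\right)^2. \tag{A.4}$$

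*The denominator.* We claim that $1/\Delta=O_*(1)$. Let $\rho=\max_{i,j}|X_i-X_j|$. If $\rho\le t$ then $X_2,\ldots,X_{k+1}$ all lie within $t$ of $X_1$. Hence $P(\rho\le t)\le(2t\sup f)^k$ for each $k<n$, and so $1/\rho=O_*(1)$.

Since $|u_i|\le1/h\le n$, we have $L(u_i)\ge cn^{-\alpha_2}$. Keeping only the most distant pair in the sum (A.3) for $D_L$ gives $\Delta\ge c\,n^{-B}\rho^2$, with $B=\gamma+2+2\alpha_2$. Thus $1/\Delta=O_*(n^B)$.

Now let $d_n=E\langle K\rangle E\langle u^2K\rangle-(E\langle uK\rangle)^2$. By (A.2) and $\mu_1=0$, this converges uniformly to $d=\mu_0\mu_2f^2\ge c$. By (A.1), $\xi=D_K-d_n=O_*(n^{-\delta/2})$. As $\Delta\ge D_K\ge d_n-|\xi|$,

$$d_n/\Delta\le1+|\xi|/\Delta. \tag{A.5}$$

So $1/\Delta=O_*(n^s)$ implies $1/\Delta=O_*(1+n^{s-\delta/2})$. Starting from $s=B$, finitely many repetitions prove the claim.

*The expansion.* By (A.1), (A.2), $\mu_1=0$ and $\eta\to0$,

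$$W(u)=\mu_2fK(u)-\eta\langle uL\rangle\,uL(u)+R(u),\qquad|R(u)|\le Z\,L(u),$$

where $Z=o_*(1)$ does not depend on $u$. Insert this into the three averages in (A.4). Each remainder is at most $o_*(1)\langle(1+u^2)L\rangle=o_*(1)$, and so

$$\begin{aligned}\Delta&=d+o_*(1),\\ \langle W^2v\rangle&=d^2\kappa_1\sigma^2f^{-1}+o_*(1),\\ \langle Wr\rangle&=d\,a\,h^{-2}-\eta\langle uL\rangle\langle uLr\rangle+o_*(1).\end{aligned}$$

Since $|hu|\le1$, result (A.1) applies to $huLr$ as well as to $uL$. It gives $\langle uL\rangle\langle huLr\rangle=hm_1m_3+O_*\{(nh)^{-1/2}\}$, whence

$$h^2\langle Wr\rangle=d(a-b)+o_*(\tau).$$

Finally, $d/\Delta=1+(d-\Delta)/\Delta=1+o_*(1)$, by the claim. Therefore (A.4) equals

$$(nh)^{-1}\{\kappa_1\sigma^2f^{-1}+o_*(1)\}+\{a-b+o_*(\tau+|b|)\}^2 .$$

Taking expectations proves (3). ∎

*Proof of (4).* Results (A.1) and (A.3)–(A.5) hold uniformly on all of $\mathcal I$. For every $x\in\mathcal I$, the set $\mathcal U$ contains $[0,A]$ or $[-A,0]$, and $K$ has positive mass on each of these because $\mu_1=0<\mu_0$. Hence

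$$d_n=\tfrac12\iint(u-u')^2K(u)K(u')f(x-hu)f(x-hu')\,du\,du'\ge c,$$

and $1/\Delta=O_*(1)$ as before. By (A.1), $|W(u)|\le Z'(1+\eta|u|)L(u)$ with $Z'=O_*(1)$ not depending on $u$. Using $|u|\le1/h$ in the bias term, we get $\langle W^2v\rangle=O_*(1)$ and $h^2\langle Wr\rangle=O_*(h^2+\eta h)$. Substitution into (A.4) gives (4). ∎
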